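# Sustaining Collaboration in Academia: Equilibria of the Dynamic Game

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the Academic Collaboration game of Ma, Muthukrishnan, Thompson and Cormode, in which researchers reinvest their h-indices in papers with at most two authors. Those authors showed that permanent partnerships are unstable in the dynamic multi-player game, and asked whether that game has any equilibrium. We prove that it does, for every number $N\ge3$ of players and all initial citation profiles. Our equilibrium resists deviations by pairs, by every coalition of at most $N-2$ players, and, for even $N$, by every proper coalition. For even $N$ it also gives everyone an h-index asymptotic to $n/2$ after $n$ years, which we prove is the best rate that all players can attain together. With welfare measured by the slowest player's growth rate, and $N\ge4$ even, the price of stability is 1 and the price of anarchy is infinite.

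## 1. Introduction

A researcher who is free to change coauthors may leave a productive partnership for a slightly better one. Can any pattern of collaboration survive when everyone has this freedom?

Ma, Muthukrishnan, Thompson and Cormode [7] made the question precise with their *Academic Collaboration (AC) game*. They call a strategy profile *$k$-stable* if no set of at most $k$ players can all gain by deviating, and an *equilibrium* if it is 2-stable. For players with equal initial h-profiles, their Theorem 9 states that perfect matchings are equilibria of the static game, where allocations cannot change over time. Their Theorem 10 states that, with more than two players, none of these profiles is an equilibrium of the dynamic game. They leave the existence of a dynamic equilibrium open, and also ask about the prices of anarchy and stability.

We settle the existence question in a stronger form. For $N\ge3$ players, put
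$$
\kappa(N)=\begin{cases}N-1&\text{if $N$ is even or $N=3$,}\\ N-2&\text{if $N\ge5$ is odd.}\end{cases}
$$
In all cases $\kappa(N)\ge2$. The following results hold for arbitrary initial citation profiles.

- The dynamic game has a $\kappa(N)$-stable equilibrium in deterministic strategies that depend only on the current citation profiles (Theorem 7).
- If strategies may also depend on past actions, there is a profile that is $\kappa(N)$-stable after every history (Theorem 8).
- For even $N\ge4$, an $(N-1)$-stable equilibrium attains the optimal common growth rate $1/2$. For every $N\ge3$, other $\kappa(N)$-stable equilibria have arbitrarily slow growth along a subsequence of years (Theorem 9).

The proof finds, for each coalition of at most $\kappa(N)$ players, something that the community can do for its members and that they cannot do alone, whatever their head start. The main tool is a bound on what an isolated group of any size can achieve (Lemma 5).

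### 1.1 Related Work

The closest work is [7], and we know of no later answer to its existence question. Other games of coauthorship include those of Jackson and Wolinsky [6] and Ackerman and Brânzei [1]. Fixary, Castera and Laraki [4] recently obtained coalitionally stable networks in a congestion model of coauthorship. In those models a researcher's budget does not grow with her past success.

Several of our ingredients are classical. Stability against coalitions goes back to Aumann [3], and permanent punishment of deviations to Friedman [5]. Rubinstein studied repeated games under the overtaking criterion, including coalitional and perfect equilibria [10, 11]. Ali and Liu [2] deter a coalition by making one member lose, as we do. These results concern the repetition of a fixed stage game, whereas action sets and utilities in the AC game grow without bound.

Proposition 1 adapts the recursion in Proposition 4 of [7]. Lemma 5 follows the value-loss method of turnpike theory, developed by Radner [9] and McKenzie [8], with prices chosen for the h-index. We prove all the statements about the game that we use.

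## 2. Methodology

We recall the game of [7] and add some terminology. Table 1 lists the notation.

| Notation | Meaning |
|---|---|
| $A$, $N$ | the set of players and its size |
| $\chi_n(a)$ | the citation profile of $a$ at the end of year $n$ |
| $h_n(a)$ | the h-index of $\chi_n(a)$ |
| $Q_n(a)$ | the research potential of $a$ in year $n$ |
| $\gamma(a)$ | the growth rate $\liminf_n h_n(a)/n$ |

*Table 1: Notation.*

### 2.1 Preliminaries

A *citation profile* is the finite multiset of citation counts of a researcher's papers. Its *h-index* is the largest $h$ for which it has at least $h$ entries of size at least $h$. Adding papers never lowers the h-index.

For a set $B$ of players, let $T(\ell)$ be the first year $n\ge0$ with $h_n(a)\ge\ell$ for *all* $a\in B$. Let $R(\ell)$ be the first year in which this holds for *some* $a\in B$. Since $R(h_n(a))\le n<T(h_n(a)+1)$, we have, for $a\in B$ and $\alpha>0$,
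$$
\limsup_\ell \frac{T(\ell)}{\ell}\le\alpha\ \Rightarrow\ \gamma(a)\ge\frac1\alpha,
\qquad
\liminf_\ell \frac{R(\ell)}{\ell}\ge\alpha\ \Rightarrow\ \limsup_n\frac{h_n(a)}n\le\frac1\alpha. \tag{1}
$$

### 2.2 The h-Reinvestment Model

In year $n\ge1$, player $a$ has $Q_n(a)=h_{n-1}(a)+1$ units of potential. She divides all of it, in integer amounts, among solo papers and joint papers with one other player each. A pair may write several papers in a year.

All players move simultaneously. A paper immediately receives one citation for each unit invested in it, and none later. Its authors are the players who invested a positive amount. In particular, every h-index is positive after year 1.

A player *works alone* if she puts all her potential into one solo paper. Two players *pool* if both put all their potential into one joint paper.

### 2.3 The Academic Collaboration Game

A *state* is the list of all citation profiles, and the initial state is arbitrary. Each state has finitely many possible successors. A *play* is an infinite sequence of legal joint actions, with the resulting states. Except in Theorem 8, a *strategy* maps states to actions, as in [7]. Our stability proofs also cover deviators who use the entire history.

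A player prefers one play to another if her h-index sequence $f_n$ in the first *overtakes* her sequence $g_n$ in the second. For integer sequences, the definition in [7] says that $f_n\ge g_n$ for all large $n$ and $f_n>g_n$ infinitely often.

A nonempty set $S$ is *unstable* under a strategy profile if its members can change their strategies, with the others fixed, to obtain a play that they all prefer. The profile is *$k$-stable* if no set of size at most $k$ is unstable.

An *isolated play of $S$* is a play of the game whose player set is $S$, from any initial state. Whenever all players outside $S$ invest only in solo papers, the profiles in $S$ evolve as an isolated play. Indeed, an unanswered investment in a joint paper has the same effect as a solo paper.

## 3. Evaluation

We first compare what groups of different sizes can achieve, and then turn the comparisons into equilibria.

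### 3.1 Two-Player Game

Pooling gives linear growth even when partners change and some years are used differently.

**Proposition 1.** *Fix a play and a set $B$ of players. Call a year pooled if $B$ is partitioned into pairs that pool in that year. Let $E(n)$ count the other years up to $n$.*

*(a) If $E(n)\le\theta n+o(n)$ with $0\le\theta<1/2$, then $\gamma(a)\ge1/2-\theta$ for all $a\in B$.*

*(b) If $B=A$, $E(n)=o(n)$, and nobody writes more than two papers in a year, then $h_n(a)\sim n/2$ for all $a$.*

*Proof.* (a) After year $T(\lfloor\ell/2\rfloor)$, each pooled year gives every member of $B$ a paper with at least $\ell$ citations. By induction $T(\ell)$ is finite, and
$$T(\ell)\le T(\lfloor\ell/2\rfloor)+\ell+E(T(\ell)).$$
Fix $\theta'\in(\theta,1/2)$ and $C$ with $E(n)\le\theta'n+C$ for all $n$. Put $\mu=1/(1-\theta')\in(1,2)$. Then $T(\ell)\le\mu\,(T(\lfloor\ell/2\rfloor)+\ell+C)$ and $T(0)=0$, so
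$$T(\ell)\le\sum_{i=0}^{\lfloor\log_2\ell\rfloor}\mu^{i+1}\Big(\frac{\ell}{2^i}+C\Big)\le\frac{\ell}{1/2-\theta'}+o(\ell).$$
Apply (1) and let $\theta'$ decrease to $\theta$.

(b) Up to and including year $R(x)$, every potential is at most $x$. Hence no paper with at least $\ell$ citations is written by year $R(\lfloor(\ell-1)/2\rfloor)$. Count the papers of a player who reaches h-index $\ell$ first. If $C$ bounds the sizes of the initial profiles, then
$$\ell-C\le R(\ell)-R(\lfloor(\ell-1)/2\rfloor)+E(R(\ell)).$$
Thus $\alpha=\liminf R(\ell)/\ell\in[0,\infty]$ satisfies $\alpha\ge\alpha/2+1$, so $\alpha\ge2$. Combine (1) with part (a). ∎

An isolated pair cannot exceed this rate, even along a subsequence of years and even if one member serves the other.

**Lemma 2.** *In an isolated play of one or two players, each player satisfies $\limsup_n h_n(a)/n\le1/2$.*

*Proof.* We may assume that some h-index is unbounded, so every $R(\ell)$ is finite. Up to and including year $R(x)$, the total yearly potential is at most $2x$. The number of papers with at least $\ell$ citations written in a year is therefore zero through year $R(\lfloor(\ell-1)/2\rfloor)$. It is at most one through year $R(\ell-1)$, and at most two through year $R(\ell)$. With $C$ bounding the sizes of the initial profiles,
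$$\ell-C\le R(\ell)-R(\lfloor(\ell-1)/2\rfloor)+\big(R(\ell)-R(\ell-1)\big).$$
Average over $m-w<\ell\le m$, where $w=\lfloor\sqrt m\rfloor$. The last term telescopes, giving
$$m-w-C\le(1+1/w)R(m)-R(\lfloor(m-w)/2\rfloor).$$
Again $\alpha=\liminf R(m)/m$ satisfies $\alpha\ge\alpha/2+1$, and (1) finishes the proof. ∎

### 3.2 Three-Player Game

Three players can repeatedly lift any chosen member above the bound of Lemma 2.

**Proposition 3.** *Let $a$ be one of three players, all with positive initial h-indices. There is a play in which no one-citation paper is written and $\limsup_n h_n(a)/n\ge8/15$.*

*Proof.* We first show how to reach $h(a)\ge9m$ within $135m/8+O(\log m)$ years, with a constant independent of the starting state.

Each year one player is the *hub*. Each of the other two invests everything in a paper with the hub, and the hub invests a positive amount in both papers. In the first two phases the role of hub rotates cyclically, so any three consecutive years give each player four papers.

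*Phase 1.* The hub divides her potential as evenly as possible. When all h-indices are at least $x$, both papers have at least $3x/2+1$ citations. Under this rule,
$$T(\ell)\le T(\lfloor2\ell/3\rfloor)+3\lceil\ell/4\rceil,$$
and hence $T(\ell)\le9\ell/4+O(\log\ell)$. The phase ends at year $\tau_1=T(5m)\le45m/4+O(\log m)$.

*Phase 2.* The hub puts $4m$ units into a paper of which $a$ is an author, and the rest into the other paper. The two papers have at least $9m$ and $6m$ citations, respectively. The phase ends at the first year $\tau_2\ge\tau_1$ when all h-indices are at least $6m$. In both phases, every paper written after year $T(4m)$ has at least $6m$ citations. Therefore
$$\tau_2\le\max\{\tau_1,\ T(4m)+3\lceil6m/4\rceil\}\le27m/2+O(\log m).$$

*Phase 3.* Player $a$ is always the hub and divides her potential as evenly as possible. She gains two papers a year with at least $9m$ citations, and already has $\tau_2-\tau_1$ such papers from Phase 2. Her h-index thus reaches $9m$ by year
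$$\max\Big\{\tau_2,\ \frac{\tau_1+\tau_2+9m+1}{2}\Big\}\le\frac{135}{8}m+O(\log m).$$

Repeat the three phases forever, with $m$ growing so quickly that the time elapsed before each round is $o(m)$. The claim follows from $9/(135/8)=8/15$. ∎

### 3.3 Multi-Player Game

An even coalition can be lifted above rate $1/2$ by occasional help from just two outsiders.

Let $|S|=2r$ with $2\le2r\le N-2$, and fix an integer $L\ge50N$. Choose a maximum matching of $A$ containing $r$ pairs inside $S$ and a pair $\{o,o'\}$ outside $S$. The unmatched player, if there is one, works alone.

In the *boost schedule*, all matched pairs pool, with the following exception. In years $n\equiv i\pmod L$, for $1\le i\le r$, the $i$th pair $\{a,b\}$ of $S$ is boosted:

- $o$ invests everything in a paper with $a$, who adds $\lfloor Q_n(a)/4\rfloor$;
- $o'$ invests everything in a paper with $b$, who adds $\lfloor Q_n(b)/4\rfloor$;
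- $a$ and $b$ put their remaining potential into one joint paper.

**Proposition 4.** *From any initial state, the boost schedule gives $\gamma(a)>1/2$ for every $a\in S$.*

*Proof.* Since $r/L\le1/100$, Proposition 1(a) gives every matched player a growth rate of at least $1/\beta$, where $\beta=100/49$.

Fix a matched pair in $S$. When it is boosted in year $n$, each member receives one paper with at least $(3/2-o(1))n/\beta$ citations and another with at least $(5/4-o(1))n/\beta$. These two kinds of paper have at least $\ell$ citations from years $\frac23\beta\ell+o(\ell)$ and $\frac45\beta\ell+o(\ell)$ onward, respectively.

Define $T$ for this pair, and let $\alpha=\limsup T(\ell)/\ell\le\beta$. The pair pools in $L-1$ of every $L$ years. After year $T(\lfloor\ell/2\rfloor)$, its pooled papers have at least $\ell$ citations. For large $\ell$, some member still has fewer than $\ell$ papers with that many citations at the end of year $T(\ell)-1$. Counting all three kinds of paper gives
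$$\Big(1-\frac1L\Big)\big(T(\ell)-T(\lfloor\ell/2\rfloor)\big)+\frac1L\Big(2T(\ell)-\frac{22}{15}\beta\ell\Big)\le\ell+o(\ell).$$
Along a sequence with $T(\ell)/\ell\to\alpha$, this yields
$$\Big(1-\frac1L\Big)\frac\alpha2+\frac1L\Big(2\alpha-\frac{440}{147}\Big)\le1.$$
If $\alpha\ge2$, the left side is at least $1+1/(147L)$. Hence $\alpha<2$, and (1) applies. ∎

The next lemma shows that no isolated group can do the same. An isolated group of odd size cannot even keep all its members at rate $1/2$.

**Lemma 5.** *Suppose that an isolated play of $k\ge1$ players has $\gamma(a)\ge1/2$ for every $a$. Then $k$ is even and $\gamma(a)=1/2$ for every $a$.*

*Proof.* We compare the potential spent on each paper with the future potential that it supports.

*Step 1: costs and returns.* Let a paper $p$ be written in year $t=t(p)\ge1$ and have $z$ citations. For an author $a$, let $d=d(p,a)$ be the first year with $h_d(a)>z$. This is finite because $h_n(a)\to\infty$.

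The *cost* of $p$ is $z/t^2$. Its *return to $a$* is $1/t-1/d$ if $d>t$, and zero otherwise. Its *return* is the sum of the returns to its authors. Let $D_t$ be the total cost minus the total return of the papers written in year $t$.

At the end of year $n$, player $a$ has at least $h_n(a)$ papers with at least $h_n(a)$ citations. Hence
$$h_n(a)\le|\chi_0(a)|+\#\{p\text{ written by }a:\ t(p)\le n<d(p,a)\}. \tag{2}$$
For $n\ge1$, the papers of year $n+1$ have total cost
$$\sum_a\frac{h_n(a)+1}{(n+1)^2}\le\sum_a\frac{h_n(a)+1}{n(n+1)}.$$
Substitute (2), sum over $1\le n<M$, and use $\sum_{n=t}^{d-1}\frac1{n(n+1)}=\frac1t-\frac1d$. For a constant $C$ depending only on the initial state, we obtain
$$\sum_{t\le M}D_t\le C\qquad\text{for all }M. \tag{3}$$

*Step 2: which papers repay their cost.* Put
$$c_t=\min\Big\{\frac12,\ \inf_{a,\ n\ge t}\frac{h_n(a)}{n+1}\Big\}.$$
By hypothesis $c_t\to1/2$. If $d>t$, then $z\ge h_{d-1}(a)\ge c_td$. Writing $u=z/t$ and $v=d/t>1$, we have
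$$\frac{\text{return to }a}{\text{cost}}=\frac{1-1/v}{u}=\frac{\phi}{4c_t},\qquad
\phi=\Big[1-\Big(1-\frac2v\Big)^2\Big]\cdot\frac{c_tv}{u}. \tag{4}$$
Both factors of $\phi$ lie in $[0,1]$. Set $\phi=0$ when $d\le t$.

Fix $\varepsilon\in(0,1/2)$. Call a paper *typical* if it has two authors, $|z/t-1|\le\varepsilon$, and $d>(2-\varepsilon)t$ for both authors.

If $\phi$ is close to 1, then (4) forces $v$ to be close to 2 and $u$ to be close to $2c_t$. So there is $\delta\in(0,1)$, depending only on $\varepsilon$, such that for large $t$ the inequality $\phi>1-\delta$ implies $|u-1|\le\varepsilon$ and $v>2-\varepsilon$. The values of $\phi$ for the authors of an atypical paper then sum to at most $2-\delta$. For large $t$ it follows that:

- every paper returns at most $1/(2c_t)=1+o(1)$ times its cost;
- every atypical paper returns at most $(2-\delta)/(4c_t)\le1-\delta/3$ times its cost.

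*Step 3: most years are regular.* Call a year *regular* if every player writes a typical paper in it.

An author of a typical paper of year $t$ has $h_{t-1}(a)\le z\le2t$. The typical papers of that year thus have total cost at most $k(2t+1)/t^2$. By Step 2, $D_t\ge-o(1/t)$.

In an irregular year, some player invests all her potential in atypical papers. That potential is at least $t/3$ for large $t$, so $D_t\ge\delta/(9t)-o(1/t)$. Now (3) implies
$$\sum_{t\le M,\ t\text{ irregular}}\frac1t=o(\log M). \tag{5}$$

*Step 4: two regular years.* Put $t'=\lfloor(2-\varepsilon)t\rfloor$. The map $t\mapsto t'$ is injective, and $t'\le2t$. By (5), the sum of $1/t$ over those $t\le M$ for which $t$ or $t'$ is irregular is $o(\log M)$. Hence both years are regular for infinitely many $t$.

For such a $t$, each player $a$ has a typical paper from year $t$, and its value of $d$ exceeds $t'$. Consequently
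$$h_{t'}(a)\le(1+\varepsilon)t. \tag{6}$$
This gives $\gamma(a)\le(1+\varepsilon)/(2-\varepsilon)$. Since $\varepsilon$ is arbitrary, $\gamma(a)=1/2$.

Finally, year $t'$ has at least $\lceil k/2\rceil$ typical papers. Their citations cannot exceed the available potential, so (6) gives
$$\lceil k/2\rceil(1-\varepsilon)t'\le k\big((1+\varepsilon)t+1\big).$$
Let $t\to\infty$ and then $\varepsilon\to0$. We get $2\lceil k/2\rceil\le k$, so $k$ is even. ∎

From now on $N\ge3$. Call $S$ *admissible* if $1\le|S|\le\kappa(N)$. Starting from any state with positive h-indices, the *test for $S$* is the following play.

- If $N=3$, use Proposition 3 for a fixed member of $S$.
- If $N\ge4$ and $|S|$ is odd, fix a maximum matching of $A$ that covers $S$, which exists because $S\ne A$. Matched pairs always pool, and an unmatched player works alone.
- If $N\ge4$ and $|S|$ is even, use the boost schedule with a chosen period $L\ge50N$. Here admissibility implies $|S|\le N-2$.

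No test produces a one-citation paper.

**Lemma 6.** *Fix an admissible set $S$, a test for $S$ from a state $\sigma$, and any state $\sigma'$. There is an integer $m$ with the following property. In every isolated play of $S$ from its profiles in $\sigma'$, there are $a\in S$ and $1\le n\le m$ such that $h_n(a)$ is strictly smaller than in the test.*

*Proof.* Say that an isolated play *keeps pace* if, in each year $n\ge1$, every member's h-index is at least its value in the test.

No infinite isolated play keeps pace. For $N=3$ this follows from Lemma 2 and Proposition 3. For $N\ge4$ and odd $|S|$, keeping pace would give every member a growth rate of at least $1/2$, by Proposition 1(a). For even $|S|$ it would give every member a rate above $1/2$, by Proposition 4. Both conclusions contradict Lemma 5.

The finite state sequences of isolated plays from $\sigma'$ that keep pace therefore form a finitely branching tree with no infinite branch. By König's lemma the tree is finite. Take $m$ larger than its depth. ∎

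We now run the tests in turn, each for long enough to outlast any advantage from an earlier deviation.

**Theorem 7.** *For every $N\ge3$ and every initial state, the dynamic AC game has a $\kappa(N)$-stable profile of deterministic strategies that depend only on the current state. In particular, it has an equilibrium.*

*Proof.* *The play.* Let $S_1,S_2,\ldots$ list every admissible set infinitely often. In year 1 everyone works alone. Set $t_1=1$. *Epoch $j$* consists of the years $t_j<n\le t_{j+1}$. During it, the players follow the test for $S_j$ from the state at the end of year $t_j$. If this test is a boost schedule, its period is $L=50Nj$.

Given $t_j$, only finitely many states can be reached from the initial state in exactly $t_j$ years, by any actions whatever. Choose $t_{j+1}-t_j$ to be at least $j$, and at least the integer of Lemma 6 for every pair $(\sigma,\sigma')$ of these states.

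This defines a play with states $\sigma_0,\sigma_1,\ldots$. Each player's number of papers increases every year, so the states are distinct. No one-citation paper is written after year 1.

*The strategies.* At state $\sigma_n$, each player takes her action from year $n+1$ of this play. At every other state she *boycotts*: she divides her whole potential into solo papers of one citation each.

*A deviation leads to permanent isolation.* Let an admissible set $S$ change its strategies, producing states $\sigma'_n$. If $\sigma'_n=\sigma_n$ for all $n$, nobody gains. Otherwise let $e$ be the first year with $\sigma'_e\ne\sigma_e$, and choose a player $o\notin S$.

In year $e$, player $o$ took her prescribed action and became an author of exactly the papers in which she invested. She thus has the same number of papers in $\sigma'_e$ as in $\sigma_e$. It follows that $\sigma'_e$ differs from every $\sigma_n$, so all players outside $S$ boycott in year $e+1$.

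Player $o$ worked alone in year 1, so her profile after that year is the same in both plays. After year $e+1$ she therefore has more one-citation papers than in any $\sigma_n$, and this remains true forever. The boycott never ends, and $S$ is isolated from year $e+1$ onward.

*Some member loses.* Take any $j$ with $S_j=S$ and $t_j\ge e$. Both $\sigma_{t_j}$ and $\sigma'_{t_j}$ were considered in choosing the length of epoch $j$. By Lemma 6, in some year of that epoch a member of $S$ has a strictly smaller h-index than in the original play.

There are infinitely many such epochs, so some fixed member is strictly behind infinitely often. Her new sequence does not overtake her old one. Hence $S$ is not unstable. ∎

A permanent boycott also harms those who carry it out, so they might prefer to abandon it. This weakness can be removed when past actions are observed.

**Theorem 8.** *Let $N\ge3$, fix any initial state, and allow strategies to depend on all past actions. There is a deterministic strategy profile whose continuation after every finite history is $\kappa(N)$-stable.*

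*Proof.* Choose labels $(S_j,e_j)$ with $0\le e_j\le j$, so that every pair of an admissible set and a nonnegative integer occurs infinitely often. Construct the epochs of Theorem 7 for this sequence $(S_j)$. Note that $e_j\le j\le t_j$.

Define the strategies recursively. The *mark* of a history is the latest year in which someone departed from her prescribed action, or 0 if nobody has. Everyone works alone in year 1. In a year of epoch $j$, if the mark is $0$ or $e_j$, the players continue the test for $S_j$ from the state at the end of year $t_j$. Otherwise everyone works alone. This is well defined, since a mark of $0$ or $e_j$ means that nobody has deviated during the epoch.

Fix a history with mark $e$ and an admissible set $S$. If everyone conforms from now on, the mark stays $e$, and the test for $S$ runs throughout every later epoch labelled $(S,e)$.

If members of $S$ ever take a different action, the mark exceeds $e$ forever after. All other players then work alone throughout every subsequent epoch labelled $(S,e)$. By the choice of epoch lengths, each of these epochs contains a year in which some member of $S$ is strictly behind the conforming play. Some member is behind infinitely often, so $S$ is not unstable. ∎

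### 3.4 Prices of Stability and Anarchy

No particular welfare function is specified in [7]. We use the growth rate of the slowest player, $W=\min_a\gamma(a)$. The *price of stability* is the ratio of the optimal welfare to that of the best equilibrium. The *price of anarchy* is the same ratio for the worst equilibrium.

**Theorem 9.** *Fix $N\ge3$ and any initial state.*

*(a) Every play has $W\le1/2$. If some player has growth rate above $1/2$, another has growth rate below $1/2$.*

*(b) If $N$ is even, the equilibrium of Theorem 7 has $h_n(a)\sim n/2$ for all $a$.*

*(c) For every function $f$ with $f(n)\to\infty$, some $\kappa(N)$-stable equilibrium has $\max_a h_n(a)\le f(n)$ for infinitely many $n$.*

*(d) If $N$ is odd, there is no equilibrium in which all the ratios $h_n(a)/n$ tend to a common limit.*

*In particular, for even $N$ and welfare $W$, the price of stability is 1 and the price of anarchy is infinite.*

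*Proof.* (a) Apply Lemma 5 to $A$.

(b) For even $N$, the players pool along a perfect matching except in year 1 and in boost years. The first $m$ years of epoch $j$ include at most $m/(100j)+N/2$ boost years. Since epoch $j$ lasts at least $j$ years, only $O(\sqrt n)$ epochs begin by year $n$. Thus $E(n)=o(n)$. Nobody writes more than two papers in a year, so Proposition 1(b) applies.

(c) Insert a pause before each epoch in the proof of Theorem 7. First everyone works alone until all h-indices are at least 3. This takes finitely long, since working alone raises an h-index of $h$ within $h+1$ years.

Then each player divides her potential as evenly as possible between two solo papers every year. These have between 2 and $h$ citations, where $h$ is her h-index, so all h-indices stay constant. End the pause at a year $n$ with $f(n)\ge\max_a h_n(a)$. Use this year as $t_j$, and only then choose the length of epoch $j$.

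Pauses produce no one-citation papers, so the proof of stability is unchanged. Taking $f(n)=\sqrt n$ gives an equilibrium with $W=0$.

(d) A common limit of at least $1/2$ contradicts Lemma 5. If the common limit is below $1/2$, any two players gain by pooling forever, by Proposition 1(a). ∎

## 4. Discussion

Our results are consistent with the instability theorem of [7]. The deviation used there exploits partners who keep investing after they have been abandoned, whereas our players respond to a deviation. For even $N\ge4$, pooling along perfect matchings in all but a vanishing fraction of years is then compatible with stability against every proper coalition.

Two questions about stability remain open. We do not know whether some equilibrium resists the coalition of all $N$ players, or, for odd $N\ge5$, every coalition of $N-1$ players. For even $N$, Theorem 9 does show that a deviation from our equilibrium that all players prefer cannot raise anyone's growth rate.

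The epoch lengths come from a compactness argument, and we give no explicit bound on them. The construction relies on the infinite horizon and the overtaking criterion, under which falling behind infinitely often rules out a deviation. Like [7], we also assume immediate citations and at most two authors per paper. Relaxing either assumption would require new growth bounds.
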